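# Limits of Learning from Post-Processed Imperfect Observations: When Discarding Data Helps the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that categorical data, with unknown positive chances, are read through an instrument with known error probabilities. Piatti, Zaffalon and Trojani showed that the imprecise Dirichlet model stays vacuous if every error is possible. If some errors are impossible it can be non-vacuous, yet its intervals may stay almost as wide as $[0,1]$ forever. How much can be gained by processing the data before conditioning on them?

We prove a lower bound that holds for every kind of processing, and we give matching constructions. The chance of an event can be learned if and only if it is identifiable and neither the event nor its complement can produce all the observable symbols. For such an event, and error probability at most $\varepsilon<1/2$, the interval can be given asymptotic width $(1+O(\varepsilon))s/N$, against $s/(N+s)$ for perfect observations. Adding independent and identically distributed noise comes arbitrarily close to learning such an event. With a non-singular emission matrix, it succeeds exactly only if the event is observed without error. For non-singular matrices we also determine which sets of predictive distributions, depending continuously on the chances, can be attained in the limit.

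**Keywords.** Imprecise Dirichlet model, prior ignorance, imperfect observational mechanism, data reduction, consistency.

## 1 Introduction

Walley's *imprecise Dirichlet model* (IDM) [11] predicts the next outcome of a multinomial process from a state of prior ignorance. After $N$ perfect observations it assigns to every non-trivial event an interval of width $s/(N+s)$, where $s$ is a fixed parameter. Piatti, Zaffalon and Trojani [8] found that this behavior does not survive observation errors. If every error has positive probability, however small, the intervals remain $[0,1]$. They also determined which zeros of the emission matrix make the bounds for a single category non-vacuous. With Hutter [9], they extended the negative result to general near-ignorance sets of priors. Later proposals change the priors [6] or the updating rule [3].

The criteria of [8, 9] say when an interval differs from $[0,1]$, which is much less than saying that it shrinks to the true chance. Take a scale of four grades on which a reading can be off by one grade, each such error having probability $0.001$. In Section 3.3 we give a population in which the lower half of the scale has chance $1/2$, while its IDM interval eventually always contains $[0.003,0.997]$.

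We ask how far such inferences can be improved while keeping the instrument, the priors and Bayes' rule. What remains free is the variable on which we condition: the observations may be summarized or randomized by a rule fixed in advance. We call such a rule a *reduction*. A reduction can only lose information. Nevertheless, in the example, one reduction gives intervals that converge to $1/2$ and eventually have width below $1.01\,s/N$.

Call a set of categories a *cover* if its members together can produce every symbol. In Section 2 we show that, after any reduction, the predictive set contains a distribution concentrated on each cover. In Section 3 we show that this is the only obstacle to learning an identifiable event. When the obstacle is absent, the asymptotic width can be made to approach that of the standard IDM as the error probability tends to zero. We also prove a second lower bound, for reductions that treat all observations independently and alike. In Section 4 we show that, for non-singular emission matrices, the covers are the only obstacle even when all events are considered together.

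It is known that conditioning can widen imprecise probabilities [10], and that ignoring an observation can then be preferable [5]. Conditioning on an insufficient statistic has been used to repair inconsistent Bayesian procedures [4]. Our reductions are garblings in the sense of Blackwell [2]. Section 3 uses randomized response [12] and Berk's analysis of misspecified posteriors [1]. Section 4 exploits a sensitivity of posteriors to small changes of the model, related to that studied in [7]. To our knowledge, what the IDM can learn after a reduction has not been determined before.

## 2 The Imprecise Dirichlet Model with Reduced Data

### 2.1 Priors and Observational Mechanism

Let $\mathcal X=\{1,\dots,k\}$, with $k\ge2$, and let $\Theta$ be the simplex of probability vectors on $\mathcal X$. For non-empty $S\subseteq\mathcal X$, let $\Theta_S$ be the face of vectors that vanish outside $S$. Relative interiors are denoted by $\Theta^\circ$ and $\Theta_S^\circ$. We write $\theta(S):=\sum_{i\in S}\theta_i$, and $\theta^S$ for the restriction of $\theta$ to $S$ divided by $\theta(S)$. An *event* is a non-empty proper subset of $\mathcal X$.

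The *ideal* symbols $X_1,X_2,\dots$ are independent with chances $\theta$. Each is turned independently into an *actual* symbol $O\in\mathcal X$, with known probabilities $\lambda_{ji}:=P(O=j\mid X=i)$. As in [8], the *emission matrix* $\Lambda=(\lambda_{ji})$ has no zero row. The actual symbols have chances $\Lambda\theta$.

Fix $s>0$. The IDM consists of the Dirichlet priors with parameters $(st_1,\dots,st_k)$, for $t\in\Theta^\circ$. We write $P_t$ and $E_t$ for the corresponding probability and expectation. For $t\in\Theta_S^\circ$, the same notation refers to the Dirichlet prior on $\Theta_S$.

We use two standard facts. First, with $(x)_a:=x(x+1)\cdots(x+a-1)$,

$$E_t\prod_i\theta_i^{a_i}=\frac{\prod_i(st_i)_{a_i}}{(s)_{a_1+\dots+a_k}}.\tag{1}$$

Second, for $t\in\Theta^\circ$ and an event $A$, the variables $\theta(A)$, $\theta^A$ and $\theta^{A^c}$ are independent. The first is beta with parameters $st(A)$ and $s-st(A)$. The other two are Dirichlet with the corresponding parameters $st_i$.

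### 2.2 Reductions

**Definition 1.** A *reduction* of $N$ observations is a transition probability $R(z\mid\mathbf o)$ from $\mathcal X^N$ to a finite set of *reports*. It may depend on $\Lambda$, but not on $\theta$ or $t$.

The likelihood of a report is the polynomial

$$L_z(\theta)=\sum_{\mathbf o}R(z\mid\mathbf o)\prod_{l=1}^N(\Lambda\theta)_{o_l}.\tag{2}$$

We only consider reports with $R(z\mid\mathbf o)>0$ for some $\mathbf o$. The predictive distribution of the next ideal symbol is $E_t(\theta\mid z)=E_t(\theta L_z)/E_t(L_z)$. The *predictive set* $\mathcal K(z)$ is the closed convex hull of these vectors for $t\in\Theta^\circ$. The lower and upper probabilities $\underline P(A\mid z)$ and $\overline P(A\mid z)$ are the extremes of $\pi(A)$ over $\pi\in\mathcal K(z)$. Reporting $\mathbf o$ itself gives the model of [8].

**Definition 2.** A sequence of reductions, with reports $Z_N$, *learns $A$ at $\theta$* if $\underline P(A\mid Z_N)$ and $\overline P(A\mid Z_N)$ converge almost surely to $\theta(A)$ when the true chances are $\theta$. It *learns $A$* if this holds at every $\theta\in\Theta^\circ$.

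### 2.3 A Lower Bound for All Reductions

**Definition 3.** A set $S\subseteq\mathcal X$ is a *cover* if for every $j$ there is an $i\in S$ with $\lambda_{ji}>0$. A symbol $j$ is a *certificate* for $A$ if $\lambda_{ji}=0$ for all $i\notin A$.

The set $\mathcal X$ is a cover, and so is every superset of a cover. An event has a certificate exactly when its complement is not a cover.

**Lemma 1.** *If $L_z$ is not identically zero on $\Theta_S$, then $E_t(\theta\mid z)\in\mathcal K(z)\cap\Theta_S$ for every $t\in\Theta_S^\circ$.*

*Proof.* By (1), $E_t(\theta L_z)$ and $E_t(L_z)$ are continuous in $t$ on all of $\Theta$. The latter is positive at $t\in\Theta_S^\circ$, because the prior has full support on $\Theta_S$. Hence their ratio is a limit of points of $\mathcal K(z)$. It lies in $\Theta_S$ because the prior is concentrated there. □

**Theorem 1.** *For every reduction, every report $z$ and every cover $S$, the set $\mathcal K(z)$ meets $\Theta_S$. In particular, $\overline P(A\mid z)=1$ if $A$ is a cover, and $\underline P(A\mid z)=0$ if $A^c$ is a cover.*

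*Proof.* On $\Theta_S^\circ$ all entries of $\Lambda\theta$ are positive, so (2) is positive. Apply Lemma 1. □

This is the extreme-prior argument of [8], applied to faces and to arbitrary reports. If all entries of $\Lambda$ are positive, every singleton is a cover and no reduction helps. The main work of this paper is to prove converses to Theorem 1.

## 3 Learning a Single Event

Call $A$ *identifiable* if its indicator is a linear combination of the rows of $\Lambda$, that is,

$$\Lambda^{\mathsf T}h=\mathbf 1_A\quad\text{for some }h\in\mathbb R^k.\tag{3}$$

Given $h$, choose $\gamma\in[0,1/2)$ such that

$$0\le\gamma+(1-2\gamma)h_j\le1\quad\text{for all }j.\tag{4}$$

Every $\gamma$ close enough to $1/2$ will do. An actual symbol $j$ can then be replaced by a *randomized bit*, equal to 1 with probability $\gamma+(1-2\gamma)h_j$. By (3), the chance that the bit equals 1 is $\xi(\theta(A))$, where

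$$\xi(x):=\gamma+(1-2\gamma)x.$$

### 3.1 Learnable Events

**Theorem 2.** *Let $\Lambda$ be any emission matrix and $A$ an event.*

1. *Some sequence of reductions learns $A$ if and only if $A$ is identifiable and neither $A$ nor $A^c$ is a cover.*

2. *In that case, for any $h$ and $\gamma$ as in (3) and (4), the reductions can be chosen so that, for every $\theta\in\Theta^\circ$ and with $q:=\theta(A)$, almost surely*
$$N\big(\overline P(A\mid Z_N)-\underline P(A\mid Z_N)\big)\longrightarrow s\left(1+\frac{\gamma(1-\gamma)}{(1-2\gamma)^2\,q(1-q)}\right).\tag{5}$$

3. *If $\lambda_{ii}\ge1-\varepsilon$ for all $i$, with $0\le\varepsilon<1/2$, then every event is identifiable and one can take $\gamma=\varepsilon$.*

The reduction will record whether a certificate has appeared. We first show that this record says almost nothing about $\theta(A)$ away from the ends of $[0,1]$, uniformly over the priors.

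**Lemma 2.** *Let $j$ be a certificate for $A$. Put $u:=\sum_{i\in A}\lambda_{ji}\theta^A_i$ and*
$$F(x):=E_t\big[1-(1-xu)^r\big],\qquad r\ge3.$$
*Then $xE_tu\le F(x)\le rxE_tu$ on $[0,1]$. On every compact interval $J\subset(0,1)$ we have $0\le F'/F\le C/\log r$, with $C$ independent of $r$ and of $t\in\Theta^\circ$.*

*Proof.* The first claim follows from $y\le1-(1-y)^r\le ry$ on $[0,1]$.

For the second, let $D:=\{i:\lambda_{ji}>0\}\subseteq A$ and $V:=\theta^A(D)$. Below, $c$ and $C$ denote positive constants depending only on $\Lambda$, $s$ and $J$. Since $cV\le u\le V$, for $x\in J$ we have
$$0\le F'(x)\le E_t\big[rVe^{-crV}\big],\qquad F(x)\ge c\,P_t(V\ge1/r).$$
The part of the expectation where $V\ge1/2$ is at most $re^{-cr/2}P_t(V\ge1/r)$. This settles the case $D=A$, in which $V=1$.

Otherwise $V$ has density $\beta v^{a_1-1}(1-v)^{a_2-1}$, where $0<a_1,a_2<s$ and $\beta$ is the normalizing constant. On $(0,1/2)$ the last factor lies between $2^{-s}$ and $2$. The remaining part of the expectation is therefore at most
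$$2\beta\int_0^\infty rv^{a_1}e^{-crv}\,dv\le C\beta r^{-a_1},$$
whereas
$$P_t(V\ge1/r)\ge2^{-s}\beta\int_{1/r}^{1/2}v^{a_1-1}dv\ge2^{-s}\beta r^{-a_1}\log(r/2).$$
Dividing gives the claim. □

*Proof of Theorem 2.* 1. If $A$ or $A^c$ is a cover, Theorem 1 excludes learning. If (3) has no solution, there is a vector $v$ with $\Lambda v=0$ and $v(A)\ne0$. Its entries sum to zero, since the columns of $\Lambda$ sum to one. Thus two points of $\Theta^\circ$ give the reports the same distribution and give $A$ different chances. This proves necessity. Sufficiency follows from the construction in part 2.

2\. Choose a certificate for $A$ and one for $A^c$. For $N\ge9$, put $r:=\lfloor\sqrt N\rfloor$ and $m:=N-2r$. The report consists of three items:

- whether the certificate for $A$ occurs among the first $r$ observations;
- whether the certificate for $A^c$ occurs among the next $r$;
- the number $y$ of ones among the randomized bits of the last $m$ observations.

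Let $\hat q:=(y/m-\gamma)/(1-2\gamma)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\hat q\to q$ and both certificates are recorded for all large $N$. Fix such a realization. All the estimates below are uniform in $t\in\Theta^\circ$.

Put $a:=st(A)$. Let $F$ and $\tilde F$ be the functions of Lemma 2 for $A$ and $A^c$. By the independence recalled in Section 2.1, the posterior density of the chance $x$ of $A$ is proportional to $\psi(x)b(x)$, where
$$\psi(x):=x^{a-1}(1-x)^{s-a-1}F(x)\tilde F(1-x),\qquad b(x):=\xi(x)^y(1-\xi(x))^{m-y}.$$
Fix a compact interval $J\subset(0,1)$ with $q$ in its interior. Lemma 2 gives
$$\sup_{(0,1)}\psi\le Cr^2\min_J\psi\tag{6}$$
and, on $J$,
$$(\log\psi)'(x)=\frac{a-1}{x}-\frac{s-a-1}{1-x}+O(1/\log r).\tag{7}$$

Outside any fixed neighborhood of $q$, the ratio $b(x)/\int_Jb$ is uniformly exponentially small in $N$. By (6), the same holds for the posterior density. In particular, the posterior concentrates at $q$.

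Let
$$w(x):=\frac{\xi(x)(1-\xi(x))}{(1-2\gamma)^2}=x(1-x)+\frac{\gamma(1-\gamma)}{(1-2\gamma)^2}.$$
Then $wb'=m(\hat q-x)b$, and integration by parts yields
$$m\int_J(x-\hat q)\psi b=\int_J\big(w'+w(\log\psi)'\big)\psi b-\big[w\psi b\big]_{\partial J}.$$
Divide by $\int_0^1\psi b$. The boundary terms and the contribution of the complement of $J$ are exponentially small. Using (7), we obtain
$$m\big(E_t(x\mid Z_N)-\hat q\big)=w'(q)+w(q)\left(\frac{a-1}{q}-\frac{s-a-1}{1-q}\right)+o(1).$$
The right side is bounded, so $A$ is learned. Its main term is affine in $a$, with slope $w(q)/(q(1-q))$, and $a$ ranges over $(0,s)$. This proves (5).

3\. For any vector $g$, looking at a coordinate of largest modulus shows that $\|\Lambda^{\mathsf T}g\|_\infty\ge(1-2\varepsilon)\|g\|_\infty$. Hence $\Lambda$ is non-singular and (3) has a solution. For $g=2h-\mathbf 1$ the entries of $\Lambda^{\mathsf T}g$ are $\pm1$. Therefore $(1-2\varepsilon)|2h_j-1|\le1$, which is (4) with $\gamma=\varepsilon$. □

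### 3.2 The Case of Memoryless Reductions

A reduction is *memoryless* if it applies one stochastic matrix $G$, with finitely many rows and not depending on $N$, independently to each observation. It replaces the instrument $\Lambda$ by the noisier instrument $G\Lambda$. The choice $G=I$ leaves the data unchanged. For these reductions, learning requires a much stronger condition.

**Theorem 3.** *For any emission matrix $\Lambda$ and event $A$, the following statements are equivalent.*

1. *Some memoryless reduction learns $A$.*
2. *Some memoryless reduction learns $A$ at all points of a subset of $\Theta^\circ$ of positive Lebesgue measure.*
3. *Both $\mathbf 1_A$ and $\mathbf 1_{A^c}$ are non-negative combinations of the rows of $\Lambda$.*

*If $\Lambda$ is non-singular, they hold if and only if every symbol is a certificate for $A$ or for $A^c$, that is, if and only if $A$ is observed without error.*

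*Proof.* Clearly 1 implies 2.

Assume 2. Delete the zero rows of $G$ and put $B:=G\Lambda$, which has no zero row. Let $S$ be a minimal set of columns such that every row of $B$ has a positive entry in $S$. By minimality, for each $i\in S$ there is a row whose only positive entry within $S$ is in column $i$.

For a vector $p$ with positive entries, consider the function
$$v\longmapsto\sum_jp_j\log(Bv)_j-\sum_{i\in S}v_i$$
on vectors $v$ that are positive on $S$ and zero elsewhere. The rows just found make its Hessian negative definite, and make it tend to $-\infty$ when a coordinate in $S$ tends to zero. It also tends to $-\infty$ at infinity. It therefore has a unique maximizer $v(p)$, which is real analytic in $p$ by the implicit function theorem. Rescaling shows that $v$ is homogeneous of degree one and that $\sum_iv_i(p)=\sum_jp_j$.

Let the true chances be $\theta\in\Theta^\circ$, and fix $t\in\Theta_S^\circ$. Almost surely, the $N$-th root of the likelihood converges uniformly on $\Theta_S$ to $\pi\mapsto\prod_j(B\pi)_j^{(B\theta)_j}$. The unique maximizer of this function is $v(B\theta)$. Since the prior has full support on $\Theta_S$, the posterior mean converges to $v(B\theta)$. By Lemma 1, learning $A$ at $\theta$ forces
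$$\sum_{i\in A}v_i(B\theta)=\sum_{i\in A}\theta_i.\tag{8}$$

Both sides of (8) are analytic and homogeneous of degree one on the open convex cone
$$\Gamma:=\{\theta\in\mathbb R^k:\ (\Lambda\theta)_j>0\text{ for all }j\},$$
which may contain vectors with negative entries. They agree on a set of positive measure, hence on all of $\Gamma$. Since $\sum_iv_i(B\theta)=\sum_i\theta_i$, the same identity holds with $A^c$ in place of $A$. The entries of $v$ are non-negative, so $\theta(A)\ge0$ and $\theta(A^c)\ge0$ on $\Gamma$. By continuity, this holds whenever $\Lambda\theta\ge0$. Farkas' lemma now gives 3.

Assume 3, say $\mathbf 1_A=\Lambda^{\mathsf T}h$ and $\mathbf 1_{A^c}=\Lambda^{\mathsf T}\tilde h$ with $h,\tilde h\ge0$. For a small $c>0$, turn symbol $j$ into "yes" with probability $ch_j$, into "no" with probability $c\tilde h_j$, and into a blank otherwise. These outputs have chances $c\theta(A)$, $c\theta(A^c)$ and $1-c$. The bounds for $A$ are then those of the standard IDM applied to the non-blank outputs, and 1 follows.

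Finally, let $\Lambda$ be non-singular. Under 3 we have $\Lambda^{\mathsf T}(h+\tilde h)=\mathbf 1=\Lambda^{\mathsf T}\mathbf 1$, so $h+\tilde h=\mathbf 1$. A symbol with $h_j>0$ is a certificate for $A$, and one with $\tilde h_j>0$ is a certificate for $A^c$. Conversely, if every symbol is a certificate, the indicators of the two kinds of certificates serve as $h$ and $\tilde h$. □

Memoryless reductions can nevertheless come arbitrarily close to learning. Independent noise whose level changes over time succeeds exactly.

**Proposition 1.** *Let $A$ satisfy the condition in part 1 of Theorem 2. Let $\eta_1,\eta_2,\dots\in[0,1]$ satisfy $\sum_l\eta_l=\infty$ and $\eta_l\to\eta\le1/2$. Independently for each $l$, report $O_l$ with probability $\eta_l$, and otherwise report its randomized bit, marked as such. Then for every $\theta\in\Theta^\circ$, almost surely, all limit points of $\underline P(A\mid Z_N)$ and $\overline P(A\mid Z_N)$ lie within $C\sqrt\eta$ of $q=\theta(A)$. The constant $C$ depends only on $q$ and $\gamma$.*

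*Proof.* Let $n'$ be the number of symbols reported unchanged. Almost surely $n'/N\to\eta$, certificates for both $A$ and $A^c$ are eventually among these symbols, and the frequency of ones among the bits tends to $\xi(q)$.

Fix $\delta>0$ and put $q_0:=\min(q,1-q)/2$. Let $J\subset[q_0,1-q_0]$ be a small interval around $q$. In the Bayesian model, condition on the proportions within $A$ and within $A^c$. The unchanged symbols then contribute a likelihood $H(x)$ for the chance $x$ of $A$. It is a product of $n'$ factors $xu+(1-x)\tilde u$ with $u,\tilde u\ge0$. One factor has $\tilde u=0$ and another has $u=0$. Hence
$$H(x)\le x(1-x)\,q_0^{-n'}\min_JH.$$
The prior density of $x$ is proportional to $x^{a-1}(1-x)^{s-a-1}$, with $a=st(A)$. This is at most $1/(x(1-x))$ everywhere, and at least $q_0^s$ on $J$.

Let $b$ be the likelihood of the bits. If $J$ is small enough and $N$ is large, Pinsker's inequality gives
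$$b(x)\le e^{-(1-2\gamma)^2\delta^2(N-n')}\min_Jb\qquad\text{for }|x-q|\ge\delta.$$
Thus the posterior probability of $|x-q|\ge\delta$ is at most
$$|J|^{-1}q_0^{-s-n'}e^{-(1-2\gamma)^2\delta^2(N-n')}.$$
This bound depends neither on $t$ nor on the proportions on which we conditioned. It tends to zero whenever $(1-2\gamma)^2\delta^2>2\eta\log(1/q_0)$. □

### 3.3 An Example

**Example 1.** Let $k=4$, $A=\{1,2\}$, $\mu=0.001$ and
$$\Lambda=\begin{pmatrix}1-\mu&\mu&0&0\\ \mu&1-2\mu&\mu&0\\0&\mu&1-2\mu&\mu\\0&0&\mu&1-\mu\end{pmatrix}.$$
Let $\theta=(0.001,\,0.499,\,0.499,\,0.001)$, and let $n_j$ be the actual counts. We compare three reports.

*All the data.* On the cover $\{2,4\}$ the likelihood is proportional to $\theta_2^{n_1+n_2}\theta_4^{n_4}$. On the cover $\{1,3\}$ it is proportional to $\theta_1^{n_1}\theta_3^{n_3+n_4}$. Lemma 1 gives
$$\underline P(A\mid\mathbf o)\le\frac{n_1}{n_1+n_3+n_4+s},\qquad\overline P(A\mid\mathbf o)\ge1-\frac{n_4}{n_1+n_2+n_4+s}.$$
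The frequencies of symbols 1 and 4 tend to $0.001498$, and $(n_1+n_2)/N\to1/2$. Almost surely, the interval contains $[0.003,0.997]$ for all large $N$.

*Only whether each reading lies in $A$.* Category 2 can produce both answers, and so can category 3. By Lemma 1, the interval is always $[0,1]$.

*The report of Theorem 2.* Symbols 1 and 4 are certificates for $A$ and $A^c$, and we may take $\gamma=0.002$. Both bounds converge to $1/2$, and the limit in (5) is less than $1.009\,s$.

In this example the last width is within one percent of the best possible. To see this, take any reduction and consider priors on the cover $\{2,3\}$. The predictive probability of $A$ is $(E_t(a_2\mid z)+st_2)/(N+s)$, where $a_2$ is the ideal count of category 2. By (1), the ratio of the prior probabilities of consecutive values of $a_2$ increases with $t_2$. Since $P(z\mid a_2)$ does not depend on $t$, the mean $E_t(a_2\mid z)$ is non-decreasing in $t_2$. The width is therefore at least $s/(N+s)$.

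### 3.4 Discussion

An observer whose prior is concentrated on $\{2,4\}$ is never contradicted by the data. If shown every reading, she explains all the 3s as errors and reaches a wrong conclusion about $A$. The randomized bits protect her from this, because their distribution depends on $\theta(A)$ alone. She remains wrong about the proportions inside $A$ and $A^c$, but these no longer matter.

The bits alone are not enough. For $\gamma>0$ they follow the symmetric binary model shown to be vacuous in [8]. The two certificates are needed to contradict the observers who believe that $\theta(A)$ is 0 or 1.

These inferences belong to a subject who receives the report and knows how it was produced. A subject who conditions on the original data as well is back in the model of [8].

## 4 The Whole Predictive Set

The reductions of Section 3 are tailored to one event. We now ask what a single report can achieve for all events together. Throughout this section $\Lambda$ is non-singular. For a count vector $\mathbf n$ of total $N$, let
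$$\hat\theta(\mathbf n):=\Lambda^{-1}\mathbf n/N.$$
This is the maximum likelihood estimate whenever it lies in $\Theta$. Distances are Euclidean.

### 4.1 Attaining the Lower Bound

Theorem 1 requires one point in the face of each cover. The next theorem says that these points can be placed anywhere in the relative interiors of the proper faces, and that only the estimate itself needs to be added.

**Theorem 4.** *Let $\Lambda$ be non-singular. For each cover $S$ let $\varphi_S:\Theta^\circ\to\Theta_S^\circ$ be continuous, with $\varphi_{\mathcal X}$ the identity. Let $\delta_N\in(0,1)$ satisfy $\log\delta_N=o(N)$. Then there are reductions, whose reports are count vectors, with the following properties.*

1. *For every dataset, the report differs from the actual counts with probability at most $\min(\delta_N,e^{-\sqrt N})$.*

2. *For every compact $K\subset\Theta^\circ$ there is a constant $C$ such that, for all $N$ and all reports $\mathbf n$ with $\hat\theta(\mathbf n)\in K$, the Hausdorff distance between $\mathcal K(\mathbf n)$ and*
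$$\operatorname{conv}\{\varphi_S(\hat\theta(\mathbf n)):S\text{ is a cover}\}$$
*is at most $C/N$.*

We need an elementary form of Laplace's method.

**Lemma 3.** *Let $\ell$ and $g$ be functions on the ball of radius $\rho$ about $0$ in $\mathbb R^D$, and let $N\ge1$. Suppose that $g$ is $C$-Lipschitz, that $|\nabla\ell(0)|\le C$, that $\nabla^2\ell\preceq-cNI$ with $c>0$, and that the second and third derivatives of $\ell$ are bounded by $CN$. Then the density proportional to $e^{\ell+g}$ on the ball has mean of norm at most $C'/N$, where $C'$ depends only on $D,\rho,c,C$.*

*Proof.* Normalize $\phi:=\ell+g$ so that $\phi(0)=0$. Taylor's formula gives
$$\phi(x)\le O(1)-cN|x|^2/2,\qquad|\phi(x)-\phi(-x)|=O(|x|+N|x|^3).$$
Pairing $x$ with $-x$, we get
$$\Big|\int xe^{\phi}\Big|\le O(1)\int(|x|^2+N|x|^4)e^{-cN|x|^2/2}dx=O(N^{-1-D/2}).$$
For $|x|\le\rho/\sqrt N$ the function $\phi$ is bounded below, so $\int e^\phi$ is at least a constant times $N^{-D/2}$. □

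*Proof of Theorem 4.* **The reduction.** For each count vector $\mathbf n$ with $\hat\theta(\mathbf n)\in\Theta^\circ$ and each cover $S$, choose a count vector $\mathbf d_S(\mathbf n)$ of total $N$ whose entries differ by at most 1 from those of $N\Lambda\varphi_S(\hat\theta(\mathbf n))$. Take $\mathbf d_{\mathcal X}(\mathbf n)=\mathbf n$. Put
$$\eta:=\frac{\min(\delta_N,e^{-\sqrt N})}{2^k(N+1)^k}.$$
Suppose the actual counts are $\mathbf d$. We select at most one of the pairs $(\mathbf n,S)$ with $S\ne\mathcal X$ and $\mathbf d_S(\mathbf n)=\mathbf d$, giving each the probability $\eta^{k-|S|}$. If $(\mathbf n,S)$ is selected we report $\mathbf n$, and if none is selected we report $\mathbf d$. There are at most $2^k(N+1)^k$ pairs, so this is well defined and part 1 holds.

For part 2 we may assume that $N$ is large. Fix a report $\mathbf n$ with $\hat\theta(\mathbf n)\in K$, and write $\vartheta_S:=\varphi_S(\hat\theta(\mathbf n))$ and $\mathbf d_S:=\mathbf d_S(\mathbf n)$. From now on, $c$ and $C$ denote positive constants independent of $N$, $\mathbf n$ and $t$.

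By compactness, the coordinates of $\vartheta_S$ in $S$ are at least $2\rho$, for some $\rho>0$. Since $S$ is a cover, all entries of $\Lambda\vartheta_S$ and of $\mathbf d_S/N$ are at least $c$.

The event that $\mathbf n$ is reported is a disjoint union of events $B_S$, one for each cover. On $B_S$ the actual counts are $\mathbf d_S$, and the reduction makes a choice of probability $\omega_S$. Here $\omega_S=\eta^{k-|S|}$ for $S\ne\mathcal X$, and $\omega_{\mathcal X}\in[1/2,1]$.

Put $W:=\sum_SP_t(B_S)$ and $\tau_U:=\prod_{i\in U}t_i$. By (1),
$$E_t\prod_{i\in U}\theta_i\le\tau_U.\tag{9}$$
Let $M_{\mathbf d}(\theta)$ be the multinomial probability of actual counts $\mathbf d$ when the ideal chances are $\theta$.

**Step 1: a lower bound on $W$.** Let $U$ be a cover. By (1), every ideal count vector $\mathbf a$ supported in $U$ satisfies
$$P_t(\mathbf a)=\frac{N!}{(s)_N}\prod_i\frac{(st_i)_{a_i}}{a_i!}\ge\frac{N!}{(s)_N}\prod_{i:\,a_i>0}\frac{st_i}{N}\ge N^{-C}\tau_U.$$
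Moreover, $M_{\mathbf d_U}(\vartheta_U)$ is a weighted average of $P(\mathbf d_U\mid\mathbf a)$ over these $\mathbf a$, and it is at least $N^{-C}$ by Stirling's formula. Therefore
$$W\ge N^{-C}\omega_U\tau_U\qquad\text{for every cover }U.\tag{10}$$

**Step 2: on $B_S$, the chances are near $\vartheta_S$.** Choose a constant $\rho'\in(0,\rho)$ so small that $|\theta-\vartheta_S|\le\rho'$ implies $|\theta^S-\vartheta_S|\le\rho$. Let $T_S$ be the event $|\theta-\vartheta_S|\le\rho'$.

On $B_S$ every actual symbol occurs, so the set $U$ of categories occurring in the ideal dataset is a cover. Fix $U$, and fix $\theta$ outside $T_S$. There are at most $N^k$ ways to choose one position for each category in $U$. The chosen positions carry those categories with probability $\prod_{i\in U}\theta_i$. Independently, the other actual symbols must have counts within $k$ of $\mathbf d_S$. Non-singularity gives $|\Lambda\theta-\Lambda\vartheta_S|\ge c$, so by Hoeffding's inequality this has probability at most $e^{-cN}$. By (9), (10) and $\omega_U\ge\eta^k$,
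$$P_t(B_S\setminus T_S)\le N^ke^{-cN}\sum_{U\text{ cover}}\tau_U\le N^C\eta^{-k}e^{-cN}W.\tag{11}$$

**Step 3: on $B_S$, no category outside $S$ occurs.** Let $I_S$ be the event that all $N$ ideal symbols lie in $S$. Given $\theta$, it fails with probability at most $N\sum_{i\notin S}\theta_i$. On $T_S$ we have $\prod_{i\in S}\theta_i\ge\rho^k$. Each $S\cup\{i\}$ with $i\notin S$ is a cover, and $\omega_S\le2\eta\,\omega_{S\cup\{i\}}$. Hence (9) and (10) give
$$P_t\big((B_S\cap T_S)\setminus I_S\big)\le CN\omega_S\sum_{i\notin S}\tau_{S\cup\{i\}}\le N^C\eta W.\tag{12}$$

Define
$$H_S:=B_S\cap I_S\cap\{|\theta^S-\vartheta_S|\le\rho\}.$$
We have $\eta\le e^{-\sqrt N}$ and $\log\eta=o(N)$. By (11) and (12), the disjoint events $H_S$ have total posterior probability $1-o(1/N)$, uniformly in $t$ and $\mathbf n$.

**Step 4: the mean on $H_S$.** Given $\theta$, the event $B_S\cap I_S$ has probability $\omega_S\,\theta(S)^NM_{\mathbf d_S}(\theta^S)$. Conditionally on $H_S$, the variables $\theta(S)$ and $\theta^S$ are therefore independent. The first is beta with parameters $N+st(S)$ and $s-st(S)$, or equals 1 if $S=\mathcal X$. So $|\theta-\theta^S|\le2(1-\theta(S))$ has conditional mean at most $2s/N$.

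If $|S|=1$, then $\theta^S=\vartheta_S$. Otherwise $\theta^S$ has conditional density proportional to $e^{\ell+g}$ on the ball of radius $\rho$ about $\vartheta_S$ in $\Theta_S$, where
$$\ell(\pi)=\sum_j(\mathbf d_S)_j\log(\Lambda\pi)_j,\qquad g(\pi)=\sum_{i\in S}(st_i-1)\log\pi_i.$$
On this ball, the coordinates in $S$ and the entries of $\Lambda\pi$ are bounded below. Thus $g$ is Lipschitz uniformly in $t$, and the second and third derivatives of $\ell$ are $O(N)$.

Let $v$ be a unit vector tangent to $\Theta_S$. The derivative of $\ell$ along $v$ at $\vartheta_S$ is $N\sum_j(\Lambda v)_j+O(1)=O(1)$. The second derivative along $v$ is at most $-\sum_j(\mathbf d_S)_j(\Lambda v)_j^2\le-cN$ throughout the ball. Lemma 3 applies, and gives
$$|E_t(\theta\mid H_S)-\vartheta_S|\le C/N.\tag{13}$$
It follows that every $E_t(\theta\mid\mathbf n)$, and hence every point of $\mathcal K(\mathbf n)$, is within $C/N$ of the convex hull of the $\vartheta_S$.

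**Step 5: every $\vartheta_S$ is approached.** Given a cover $S$, take $t_i=\eta^2$ outside $S$ and equal values on $S$. For another cover $U$, (9) gives $P_t(B_U\cap T_U)\le C\omega_U\tau_U$. Furthermore,
$$\frac{\omega_U\tau_U}{\omega_S\tau_S}\le C\eta^{|S|-|U|+2|U\setminus S|}=C\eta^{|S\setminus U|+|U\setminus S|}\le C\eta.$$
By (10), (11) and (12), $H_S$ has posterior probability $1-o(1/N)$ for this prior. By (13), $\vartheta_S$ is within $C/N$ of $\mathcal K(\mathbf n)$. Since $\mathcal K(\mathbf n)$ is convex, the proof is complete. □

### 4.2 Attainable Predictions

Let $\mathcal C(\theta)$, for $\theta\in\Theta^\circ$, be non-empty closed convex subsets of $\Theta$. Call $\mathcal C$ *attainable* if there is a sequence of reductions such that, for every $\theta\in\Theta^\circ$, almost surely
$$\operatorname{dist}(\theta,\mathcal K(Z_N))\to0\qquad\text{and}\qquad\max_{\pi\in\mathcal K(Z_N)}\operatorname{dist}(\pi,\mathcal C(\theta))\to0.$$
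In the limit, the predictions then include the truth and are at least as precise as $\mathcal C(\theta)$.

**Corollary 1.** *Let $\Lambda$ be non-singular and let $\mathcal C$ be continuous in the Hausdorff distance. Then $\mathcal C$ is attainable if and only if, for every $\theta\in\Theta^\circ$, the set $\mathcal C(\theta)$ contains $\theta$ and meets $\Theta_S$ for every cover $S$.*

*Proof.* Necessity follows from the definition, Theorem 1 and compactness.

For sufficiency, fix an integer $r>k$ and a cover $S\ne\mathcal X$. The function $\operatorname{dist}(\pi,\mathcal C(\theta))+|\pi|^2/r$ has a unique minimizer on $\Theta_S$. This minimizer is continuous in $\theta$ and lies within $1/r$ of $\mathcal C(\theta)$. Mix it with the uniform distribution on $S$, giving the latter weight $1/r$. We obtain a continuous map $\varphi_S$ into $\Theta_S^\circ$ that stays within $3/r$ of $\mathcal C(\theta)$.

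Apply Theorem 4 to these maps. There is an $N_r$ such that its error is at most $1/r$ whenever $N\ge N_r$ and all coordinates of $\hat\theta(\mathbf n)$ are at least $1/r$. Take the $N_r$ increasing, and use the $r$-th reduction for $N_r\le N<N_{r+1}$.

By the Borel–Cantelli lemma, the report eventually equals the actual counts, so $\hat\theta(Z_N)\to\theta$. For large $N$, the set $\mathcal K(Z_N)$ comes within $1/r$ of $\hat\theta(Z_N)$ and lies within $4/r$ of $\mathcal C(\hat\theta(Z_N))$. Continuity of $\mathcal C$ finishes the proof. □

For a single expectation the answer is explicit.

**Corollary 2.** *Let $\Lambda$ be non-singular and $f\in\mathbb R^k$. The smallest attainable interval for the predictive expectation of $f$ is*
$$\Big[\min\Big\{\theta\cdot f,\ \max_j\min_{i:\lambda_{ji}>0}f_i\Big\},\ \ \max\Big\{\theta\cdot f,\ \min_j\max_{i:\lambda_{ji}>0}f_i\Big\}\Big].$$
*That is, this interval is contained in $\{\pi\cdot f:\pi\in\mathcal C(\theta)\}$ for every attainable $\mathcal C$, and one attainable $\mathcal C$ gives equality at all $\theta\in\Theta^\circ$.*

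*Proof.* The set $\{i:f_i\ge c\}$ is a cover exactly when $c\le\min_j\max_{i:\lambda_{ji}>0}f_i$. So this last number is the maximum over covers $S$ of $\min_Sf$. Symmetrically, $\max_j\min_{i:\lambda_{ji}>0}f_i$ is the minimum over covers of $\max_Sf$. Theorem 1 now gives the inclusion.

For equality, fix in each cover's face a segment joining a vertex that minimizes $f$ to one that maximizes it, or a single vertex if $f$ is constant there. Take the point of the segment whose expectation is nearest to $\theta\cdot f$. Let $\mathcal C(\theta)$ be the convex hull of $\theta$ and these points, and apply Corollary 1. □

The randomized bits of Section 3 may lose statistical efficiency. This loss can be avoided.

**Corollary 3.** *Let $\Lambda$ be non-singular and let the events $A_1,\dots,A_d$ partition $\mathcal X$. One sequence of reductions can learn all of them if and only if each has a certificate. In that case it can be chosen so that, for every $\theta\in\Theta^\circ$, almost surely both bounds for each $A_l$ are within $O(1/N)$ of the maximum likelihood estimate of $\theta(A_l)$ from the unreduced data.*

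*Proof.* Necessity follows from Theorem 1. If each $A_l$ has a certificate, then every cover meets every $A_l$. For $S\ne\mathcal X$, let $\varphi_S(\theta)$ spread the mass $\theta(A_l)$ uniformly over $S\cap A_l$. Apply Theorem 4. □

**Example 2.** Consider five grades and a non-singular $\Lambda$ with $\lambda_{ji}>0$ exactly when $|i-j|\le1$. By Theorem 2, each of the events $A=\{1,2\}$ and $A'=\{1,2,3\}$ can be learned. No sequence of reductions learns both. Indeed $\{1,2,4,5\}$ is a cover, so their two intervals always intersect. If the limiting intervals contain the true chances, their widths add up to at least $\theta_3$.

This trade-off is exact. Fix $\beta\in[0,1]$, and consider the four distributions that put mass $\theta(A)+\beta\theta_3$ on one element of $\{1,2\}$ and the rest on one element of $\{4,5\}$. Every cover supports one of them. By Corollary 1, their convex hull with $\theta$ is attainable. It gives the widths $\beta\theta_3$ and $(1-\beta)\theta_3$.

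**Remark 1.** The condition $\log\delta_N=o(N)$ in Theorem 4 cannot be replaced by $\delta_N=e^{-cN}$ for any $c>0$. Suppose that the counts are altered with probability at most $e^{-cN}$, and that $A$ is not observed without error. The likelihood of a report $\mathbf n$ then differs from $M_{\mathbf n}$ by at most $e^{-cN}$.

Take a minimal cover $S$ and $t\in\Theta_S^\circ$. If the true $\theta\in\Theta^\circ$ is close enough to a point of $\Theta_S^\circ$, Stirling's formula shows that almost surely $E_t(M_{\mathbf n})\ge e^{-cN/2}$ for large $N$. The posterior mean for this $t$ therefore has the same limit as without reduction. By the proof of Theorem 3 with $G=I$, that limit gives $A$ the wrong chance for almost every such $\theta$. So $A$ is not learned, although Theorem 4 learns it whenever $A$ and $A^c$ have certificates.

## 5 Conclusions

We have determined how far the results of [8] can be improved by processing the observations, when the emission matrix is known and the true chances are positive. Vacuity caused by a cover survives every reduction. In particular, nothing can be gained when all errors are possible.

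For an identifiable event there is no other obstacle, and the asymptotic width can be made to approach that of the standard IDM as the errors vanish. For non-singular emission matrices, the covers also describe exactly which continuous families of predictive sets are attainable. Two events may be learnable separately but not together, so the best report depends on the question to be answered.

Three questions remain open.

1. What is the smallest constant that can replace the limit in (5)? We have shown that it is nearly optimal only in Example 1.

2. Which predictive sets are attainable when the emission matrix is singular?

3. What can be learned if the zeros of the emission matrix are known, but its other entries have to be estimated?

## References

[1] R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 37: 51–58, 1966.

[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24: 265–272, 1953.

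[3] M. Cattaneo. A continuous updating rule for imprecise probabilities, in: Proc. Int. Conf. on Information Processing and Management of Uncertainty in Knowledge-Based Systems (IPMU 2014), Springer, 2014.

[4] K. A. Doksum, A. Y. Lo. Consistent and robust Bayes procedures for location based on partial information. *Ann. Statist.*, 18: 443–453, 1990.

[5] P. D. Grünwald, J. Y. Halpern. When ignorance is bliss, in: Proc. 20th Conf. on Uncertainty in Artificial Intelligence (UAI 2004), 226–234, 2004.

[6] S. Moral. Imprecise probabilities for representing ignorance about a parameter. *Int. J. Approx. Reasoning*, 53: 347–362, 2012.

[7] H. Owhadi, C. Scovel, T. Sullivan. Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Statist.*, 9: 1–79, 2015.

[8] A. Piatti, M. Zaffalon, F. Trojani. Limits of learning from imperfect observations under prior ignorance: the case of the imprecise Dirichlet model, in: Proc. 4th Int. Symp. on Imprecise Probabilities and Their Applications (ISIPTA '05), Pittsburgh, 2005.

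[9] A. Piatti, M. Zaffalon, F. Trojani, M. Hutter. Limits of learning about a categorical latent variable under prior near-ignorance. *Int. J. Approx. Reasoning*, 50: 597–611, 2009. arXiv:0904.4527.

[10] T. Seidenfeld, L. Wasserman. Dilation for sets of probabilities. *Ann. Statist.*, 21: 1139–1154, 1993.

[11] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *J. R. Statist. Soc. B*, 58: 3–57, 1996.

[12] S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 60: 63–69, 1965.
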